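# The Cost of Demand Uncertainty in Dynamic Pricing and Replenishment under Inconsistent Decision Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a lost-sales retailer that faces Poisson demand in a market of size $n$, reprices every $\delta$ time units, and receives a delivery every $\tau\le1$ time units after a lead time $L$. We assume smooth and strongly concave revenue with interior deterministic solutions, a positive net cost for every lost sale, nested decision schedules, and $n(L+\tau)\ge\log^2n$. For large $n$, we determine the gap between the optimal average profit and its deterministic counterpart, up to factors independent of $n,\delta,\tau$ and $L$. The gap is the sum of a safety-stock term, governed by the faster decision, and a steering term with three phases separated by the time scale $n^{-1/3}$. The lower bound holds for all nonanticipative policies, and an explicit fast-slow policy attains its order. Under continuous repricing, we also find the exact leading constant whenever $(L+\tau)n^{1/3}$ tends to zero or infinity. In the latter case, one spectral function describes the transition from a cube-root loss with an Airy constant to a logarithmic loss. The order result extends to products with cross-price effects and a common repricing schedule.

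## 1. Introduction

A retailer can correct a mismatch between inventory and demand by changing an order or by changing a price. These instruments run on different schedules. An online price may change many times between two deliveries, whereas a catalog price may outlast many deliveries. Orders also take effect only after a lead time.

Zheng et al. (2024) study these inconsistent decision frequencies under Poisson demand and lost sales. They show that the single-period profit is concave in each decision but not jointly concave, and they train a fast agent and a slow agent by reinforcement learning. Their convergence guarantees are local, and three questions remain.

(i) How much profit can any policy earn with given decision frequencies and a given lead time?

(ii) Which decision is worth accelerating, and by how much?

(iii) Can a simple fast-slow policy compete with the optimal policy, whose state contains the whole order pipeline?

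We answer these questions for a large market with a known demand curve. Let $R$ be the optimal average profit under deterministic demand minus the optimal average profit under Poisson demand, both with the same schedules. We call $R$ the *cost of uncertainty*. Put

$$\ell=L+\tau,\qquad \theta=n^{-1/3},\qquad m=\min\{\delta,\ell,1\},$$

$$B=\sqrt{nm\log\frac{e}{m\vee\tau}},\qquad 
\Psi=\begin{cases}\tau^{-1}\log(e\tau/\theta),&\theta\le\tau,\\ n^{1/3},&\tau\le\theta\le\ell,\\ \sqrt{n\ell\log(e\theta/\ell)},&\ell\le\theta.\end{cases}\tag{1}$$

We make three contributions, under the assumptions listed in the abstract and stated in Section 3.1.

(i) We prove that $R$ has order $B+\Psi$, uniformly in all four parameters (Theorem 1). The term $B$ is the cost of the demand that arrives before either decision can react. The term $\Psi$ is a cost that no repricing frequency removes. The formula covers a single fixed price, continuous repricing, and every lead time allowed by the assumptions.

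(ii) We construct an explicit policy whose loss has this order. When $\ell>\delta\vee\theta$, its deliveries are fixed in advance and all feedback acts through the price.

(iii) For continuous repricing, we determine $R$ up to a factor $1+o(1)$ when $\ell/\theta\to\infty$ or $\ell/\theta\to0$ (Theorem 2). The first case includes every fixed positive lead time.

## 2. Literature Review

We review inventory models with pricing, large-market analyses of dynamic pricing, and the methods on which our proofs draw.

### 2.1 Joint Pricing and Inventory Control

Federgruen and Heching (1999) establish base-stock list-price policies under backlogging, and Bernstein et al. (2016) give a heuristic for positive lead times. Feng et al. (2020) address the difficulties created by lost sales. At a fixed price, base-stock policies are asymptotically optimal for large shortage penalties (Huh et al. 2009), and constant orders are asymptotically optimal for long lead times (Goldberg et al. 2016, Xin and Goldberg 2016). X. Chen et al. (2024) prove a long-lead-time result for constant orders with pricing.

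Two papers are close to ours in separating the time scales. B. Chen, Li and Simchi-Levi study learning when prices change more often than orders. Ling et al. (2026) transfer single-cycle regret bounds for accept/reject decisions to lost-sales systems under base-stock or constant-order replenishment. Our question differs from theirs: we bound the best of all joint policies from both sides, as a function of both frequencies and the lead time.

### 2.2 The Value of Dynamic Pricing in Large Markets

Without replenishment, a fixed price loses $O(\sqrt n)$ (Gallego and van Ryzin 1994). Jasin (2014) reduces this to $O(\log n)$ by spreading each demand surprise over the remaining season, and we use his rule as one component of our policy. Q. Chen et al. (2016) reduce the number of price changes. Wang and Wang (2022) show that a logarithmic gap to the fluid bound is unavoidable.

For a single-server queue with continuous repricing, Kim and Randhawa (2018) identify the order $n^{1/3}$. Qu and Varma (2026) prove matching bounds of that order over general queue-length-dependent policies. The orders $\sqrt n$, $n^{1/3}$ and $\log n$ are therefore known in separate models. To our knowledge, the uniform law (1), including its transitions and logarithmic factors, and the exact asymptotics of Theorem 2 are new.

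### 2.3 Entropy Methods and Drift Control

Conditioning on the start of a lead-time window is a standard lower-bound device (Goldberg et al. 2016). The link between control cost and relative entropy goes back to Fleming (1978); see also Boué and Dupuis (1998). Drifts that diverge near a boundary appear in Lifshits and Setterqvist (2015) and in Qu and Varma (2026). Airy asymptotics for random walks above a wall are developed by Ioffe et al. (2015). Our stability estimate is a variant of Kingman's (1962) second-moment argument.

## 3. Dynamic Pricing and Replenishment under Inconsistent Frequencies

We first formulate the problem and decompose the loss of a policy. We then derive the lower bound, construct the policy, and analyze it. Omitted proofs are in Appendix A.

### 3.1 Problem Formulation

The seller selects a demand rate $\lambda\in[\lambda_1,\lambda_2]$, where $0<\lambda_1<\lambda_2$, by posting the price $p(\lambda)$. Write $r(\lambda)=\lambda p(\lambda)$. Customers willing to pay the posted price arrive at rate $n\lambda_t$. Formally, a point $(t,y)$ of a unit-rate Poisson process in the quadrant is a customer if $y\le n\lambda_t$. The filtration $\mathcal F_t$ is generated by the points up to time $t$ and by independent randomization. Table 1 lists the notation.

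**Table 1. Parameters and variables**

| Symbol | Meaning |
|---|---|
| $c\ge0,\ h>0,\ b\ge0$ | unit ordering, holding and shortage costs |
| $\delta,\ \tau,\ L$ | repricing interval, delivery interval, lead time |
| $q_k$ | quantity delivered at time $k\tau$ |
| $D_t,\ Z_t$ | cumulative demand and cumulative lost sales |
| $I_t$ | inventory on hand |
| $Y_k$ | inventory just before the delivery at time $k\tau$ |

A policy consists of a predictable rate $\lambda_t$ and integers $q_k\ge0$. The rate is constant on each price interval $(j\delta,(j+1)\delta]$ and is chosen at time $j\delta$. The value $\delta=0$ means continuous repricing, and $\delta=\infty$ means a single price. The quantity $q_k$ is chosen at time $(k\tau-L)^+$. As in Zheng et al. (2024), unmet demand is observed.

We call $(k\tau,(k+1)\tau]$ a *cycle*. Starting from $Y_0=0$,
$$Y_{k+1}=\big(Y_k+q_k-D(k\tau,(k+1)\tau]\big)^+ .$$
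The objective is $J=\liminf_T T^{-1}\mathbb E\,\mathrm{Profit}(T)$, where $T$ runs through multiples of $\tau$ and
$$\mathrm{Profit}(T)=\int_0^Tp(\lambda_t)\,d(D_t-Z_t)-bZ_T-c\sum_{k\tau<T}q_k-h\int_0^TI_t\,dt .$$

**Assumption 1.** The function $r$ is twice continuously differentiable and $r''<0$. For every $y\in[c,c+h]$, the maximizer of $r(\lambda)-y\lambda$ is interior. Moreover, $\gamma:=\min_\lambda p(\lambda)+b-c-h>0$.

**Assumption 2.** We have $0<\tau\le1$, $L\ge0$ and $n\ell\ge\log^2n$. Either $\delta\in\{0,\infty\}$, or one of $\delta/\tau$ and $\tau/\delta$ is an integer.

Linear and logit demand satisfy the concavity condition. Throughout, the constants $C,\kappa>0$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $p,\lambda_1,\lambda_2,c,h,b$. We take $n$ larger than a threshold that depends only on the same data.

### 3.2 The Deterministic Benchmark

Let $a_t$ be the time since the last delivery, and let $\bar a_t$ be its average over the price interval containing $t$. Thus $\bar a_t=a_t$ if $\delta=0$, and $\bar a_t=\tau/2$ if $\delta\ge\tau$. Let $\lambda_t^\circ$ maximize $r(\lambda)-(c+h\bar a_t)\lambda$, and let $\Phi$ be the time average of this maximum.

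Put $u_t=\lambda_t-\lambda_t^\circ$, and let $\Delta_t$ be the amount by which $\lambda_t$ falls short of the maximum. Assumption 1 gives $\Delta_t\asymp u_t^2$.

**Proposition 1.** *For every policy and every multiple $T$ of $\tau$,*
$$n\Phi T-\mathbb E\,\mathrm{Profit}(T)=\mathbb E\Big[n\!\int_0^T\!\Delta_t\,dt+\int_0^T\!\big(p(\lambda_t)+b-c-ha_t\big)dZ_t+h\tau\!\sum_{k=1}^{T/\tau}Y_k+cY_{T/\tau}\Big].\tag{2}$$

*Proof.* Deliveries equal sales plus final inventory. Within a cycle, inventory equals the closing inventory plus the sales still to come. Hence $\int I_t\,dt=\tau\sum_kY_k+\int a_t\,d(D_t-Z_t)$. Substitute both identities into the profit. Since $\lambda_t$ is constant on price intervals,
$$\mathbb E\int\big(p(\lambda_t)-c-ha_t\big)dD_t=n\,\mathbb E\int\big(r(\lambda_t)-(c+h\bar a_t)\lambda_t\big)dt,$$
and (2) follows. ∎

If demand is a deterministic flow, the right side of (2) vanishes when the seller uses $\lambda^\circ$ and orders exactly the demand of each cycle. Thus $n\Phi$ is the deterministic optimum. We call $n\Phi-J$ the *loss* of a policy, so $R$ is the infimum of the loss. Each lost sale in (2) costs between $\gamma$ and $C$.

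Define $w=\operatorname{median}\{\tau,\theta,\ell\}$. We will use
$$\Psi\gtrsim\log n,\qquad (\log n)^{3/4}\sqrt{\log\big(e/(\tau\vee n^{-1})\big)}=o(\Psi).\tag{3}$$
For $\tau\le\theta$, Assumption 2 and the monotonicity of $x\log(e\theta/x)$ on $(0,\theta]$ give $\Psi\gtrsim(\log n)^{3/2}$. For $\tau>\theta$, we have $\log(e\tau/\theta)\log(e/\tau)\ge\frac13\log n$, so $\Psi\gtrsim\log n\,\sqrt{\log(e/\tau)}$. This proves (3).

### 3.3 A Lower Bound for All Policies

Consider a *window* $(s,t]$ of length $v\le\ell$ that ends at a delivery time. Every delivery before $t$ was ordered by time $s$. The total supply $A$ available in the window is therefore $\mathcal F_s$-measurable.

Let $D$ and $Z$ be the demand and lost sales in the window, and let $Y$ be its closing inventory. Then $Y-Z=A-D$, so $Y\ge(A-D)^+$ and $Z\ge(D-A)^+$. Define
$$\mathcal K=n\,\mathbb E\int_s^t\mathrm{kl}(\lambda_x,\lambda_x^\circ)\,dx,\qquad \mathrm{kl}(\lambda,\lambda')=\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\asymp(\lambda-\lambda')^2 .$$
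Each instant lies in at most $2(v\vee\tau)/\tau$ windows of length $v$. By (2), the loss is at least the long-run average over these windows of
$$h\,\mathbb E(A-D)^++\frac{\kappa}{v\vee\tau}\big(\mathbb E(D-A)^++\mathcal K\big).\tag{4}$$

**Lemma 1.** *Let $\Pi$ be Poisson with mean $\mu\ge1$. Let $0<x\le1$ and $z=\sqrt{\log(e/x)/12}$. For every real $A$, either $\mathbb P(A-\Pi\ge z\sqrt\mu)\gtrsim1$ or $\mathbb P(\Pi-A\ge\sqrt\mu)\gtrsim xz$.*

**Lemma 2.** *Let $F\ge0$ depend on the demand path in the window and on an $\mathcal F_s$-measurable parameter $A$. Let $\mathbb E^\circ$ denote expectation with $A$ fixed and with Poisson demand of rate $n\lambda^\circ$. For every $\alpha>0$,*
$$\mathbb EF+\alpha\mathcal K\ge-\alpha\log\sup_A\mathbb E^\circ e^{-F/\alpha}.$$

**Proposition 2.** *Under Assumptions 1 and 2, $R\gtrsim B+\Psi$.*

*Proof.* First take $v=w\in[\tau,\ell]$. Put
$$\rho=w\sqrt{nw}=(w/\theta)^{3/2},\qquad F=w(A-D)^++(D-A)^+ .$$
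By (1), $w\Psi\asymp\rho\sqrt{\log(e/\rho)}$ for $\rho\le1$, and $w\Psi\asymp\log(e\rho)$ for $\rho\ge1$. By (4) and Lemma 2,
$$wR\gtrsim-\log\sup_A\mathbb E^\circ e^{-F}.$$

Under $\mathbb E^\circ$, the variable $D$ is Poisson with mean $\mu\asymp nw$. Apply Lemma 1 with $x=\rho\wedge1$, noting that $xz\le1$. In the first alternative, $F\gtrsim xz$ with probability $\gtrsim1$. In the second, $F\ge1$ with probability $\gtrsim xz$. In both cases $1-\mathbb E^\circ e^{-F}\gtrsim xz$. Since $-\log y\ge1-y$, this proves $R\gtrsim\Psi$ for bounded $\rho$.

For large $\rho$, use $F\ge w|A-D|$ and the bound $C\mu^{-1/2}$ on Poisson probabilities. Summing a geometric series gives $\mathbb E^\circ e^{-F}\lesssim1/\rho$. Thus $R\gtrsim\Psi$ in all cases.

It remains to prove $R\gtrsim B$. If $nm<2/\lambda_1$, then $B\lesssim\sqrt{\log n}\lesssim\Psi$. Otherwise take $v=m/2$. Because the schedules are nested and $v\le\delta/2$, at least half of the windows, in the long run, lie inside one price interval. In these windows, $D$ is conditionally Poisson given $\mathcal F_s$, with mean $\mu\asymp nm$ and $\mu\ge1$. Lemma 1 with $x=v\vee\tau$ shows that (4) is $\gtrsim z\sqrt\mu\gtrsim B$. ∎

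### 3.4 A Fast-Slow Policy

The policy divides time into *blocks* of length $W$, a multiple of $\tau$. A fast loop limits the error that develops within a block. A slow loop cancels the errors left by earlier blocks.

#### 3.4.1 The Slow Loop

Fix a target $S\ge0$ and a cap $G\ge S$. Write $I_k$ for the inventory at time $kW$, just before delivery. During block $k$, the policy plans to add $g_k$ units to inventory at a uniform pace, where
$$g_0=S,\qquad y_k=I_k+g_k-S,\qquad g_{k+1}=-\min\{y_k,G\}.$$
Induction and $I_k\ge0$ give $-G\le g_k\le S+G$. The value $g_{k+1}$ is known at time $kW$.

Let $v_t$ be the rate correction chosen by the fast loop. The plan is carried out in one of two ways.

* *By orders*, which is possible if $W\ge L$. The first $j$ deliveries of the block total $\lceil n\int_{kW}^{kW+j\tau}\lambda_t^\circ dt+j\tau g_k/W\rceil$, and $\lambda_t=\lambda_t^\circ+v_t$.
* *By prices.* The first $j$ deliveries total $\lceil n\int_{kW}^{kW+j\tau}\lambda_t^\circ dt\rceil$, and $\lambda_t=\lambda_t^\circ-g_k/(nW)+v_t$.

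Let $M_t=D_t-n\int_0^t\lambda_s\,ds$. Define the *error* after $j$ cycles by
$$\eta_{k,j}=-\int_{kW}^{kW+j\tau}(nv_t\,dt+dM_t)+\text{rounding},$$
where the rounding term lies in $[0,1)$. In either implementation, deliveries minus demand in these $j$ cycles equal $j\tau g_k/W+\eta_{k,j}$.

Write $\eta_k$ for the error at the end of the block, $\eta_k^*=\max_j|\eta_{k,j}|$, and $\eta_k^\downarrow=\max_j\eta_{k,j}^-$. Let $Z^{(k)}$ be the lost sales in block $k$.

**Lemma 3.** *For $k\ge2$,*
$$Z^{(k)}\le(\eta_k^\downarrow+\eta_{k-1}^-+\eta_{k-2}^--S)^+.\tag{5}$$
*Suppose that $\mathbb E[(\eta_k^*)^2\mid\mathcal F_{kW}]\le G^2/16$ for all $k$, and that $\mathbb E(|\eta_k|+Z^{(k)})^2\le\omega^2\le G^2$ for $k\ge2$. Then $\mathbb EY_k=o(k)$, and the upper long-run averages satisfy*
$$\operatorname{avg}\mathbb Eg_k^2\le\omega^2,\qquad \operatorname{avg}\mathbb EY\le S+\operatorname{avg}\mathbb E\eta_{k,j}+6\omega .$$

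#### 3.4.2 The Fast Loop

Suppose $m<1$; the case $m=1$ needs no feedback. Fix $\varepsilon\in(0,\lambda_1)$ so small that $\lambda_t^\circ\pm3\varepsilon$ is always feasible. Put
$$d=\max\{m,(\log n)^{3/2}/n\},\qquad \sigma^2=4\lambda_2nd .$$

If $\ell\le\delta$, let $W=\tau\lceil\ell/\tau\rceil$ and regard the block as a single *step*. Otherwise, let $W$ be the least multiple of $\tau\vee\delta$ that is at least $w$. In this case, cut the block into steps with lengths in $[d,4d]$, each a union of price intervals. In both cases,
$$w\vee m\le W\le2(w\vee m).$$
The slow loop acts by orders if $\ell\le\delta\vee\theta$, in which case $W\ge\ell$. It acts by prices otherwise.

The last $N$ steps of a block are *guarded*. If $W=\tau>\theta$, then $N$ is the smaller of $\lceil1/(n\tau^2d)\rceil$ and the number of steps. Otherwise all steps are guarded. The correction $v_t$ is the sum of two parts.

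*Bridge.* Let $j$ be an unguarded step, let $\Delta M_j$ be its increment of $M$, and let $s_j$ be the time from its end to the end of the block. Add $-\Delta M_j/(ns_j)$ to the rate for the rest of the block. This cancels the noise of step $j$ exactly by the end of the block.

*Guard.* Number the guarded steps $i=0,\dots,N-1$, with lengths $l_i$, and let $\xi_i=-\Delta M_i/\sigma$. Put $z=4\sqrt{1+\log^+(\theta/w)}$ and
$$x_0=(1+z)\sqrt N,\qquad x_{i+1}=x_i+f(x_i)+\xi_i,\qquad f(x)=\begin{cases}0,&x>\sqrt N,\\ 11/x,&1\le x\le\sqrt N,\\ 12-x,&x<1.\end{cases}$$
In step $i$, add $-\sigma f(x_i)/(nl_i)$ to the rate. Note that $x+f(x)\ge1$ for every $x$. Since $f(x_0)=0$, a single-step block has $v=0$.

If the prescribed correction exceeds $\varepsilon$ in absolute value, the fast loop *aborts* and sets $v=0$ for the rest of the block. Finally, set
$$\Gamma=2\sigma\sqrt{\log(e/(d\vee\tau))},\qquad S=3(\sigma x_0+2\Gamma),\qquad G=\varepsilon nW .$$

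We have $\sigma^2N\lesssim nW$ and $nW\ge\log^2n$. Hence $S\lesssim\sqrt{nW\log n}=o(G)$. It follows that $|u_t|\le3\varepsilon$ and that all deliveries are nonnegative, so the policy is feasible.

**Lemma 4.** *Conditionally on the start of a block, $\mathbb E\sum_{i<N}f(x_i)^2\lesssim e^{-z^2/8}$.*

The bound does not grow with $N$. This is why no logarithm appears in the middle phase of $\Psi$.

### 3.5 Theoretical Analysis

**Theorem 1.** *Under Assumption 1, there are constants $C$ and $n_0$, depending only on $p,\lambda_1,\lambda_2,c,h,b$, with the following property. For all $n\ge n_0$ and all $(\delta,\tau,L)$ satisfying Assumption 2,*
$$C^{-1}(B+\Psi)\le R\le C(B+\Psi).$$
*The upper bound is attained by the policy of Section 3.4 if $m<1$, and by a fixed price with a fixed delivery schedule if $m=1$.*

*Proof.* The lower bound is Proposition 2.

*The case $m=1$.* Here $\lambda^\circ$ is constant and $B=\sqrt n$. Use the rate $\lambda^\circ$, and let the first $k$ deliveries total $\lfloor(n\lambda^\circ-\sqrt n)k\tau\rfloor$. By time reversal, $Y_k$ is stochastically at most
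$$1+\sup_s\big(n\lambda^\circ s-D_s-\sqrt n\,s\big).$$
The exponential martingale bounds the tail of this supremum by $\exp(-2x/(\lambda^\circ\sqrt n))$. Thus $\mathbb EY_k\lesssim\sqrt n$, and sales are lost at rate $\sqrt n$. By (2), the loss is $O(B)$.

Now let $m<1$. The estimates for a single block are conditional on its start.

*Concentration.* For $|\vartheta|\le1$, the process $\exp(\vartheta M_t-\vartheta^2n\int\lambda)$ is a supermartingale. Let $O$ be the largest absolute change of $M$ from the start of a step. Then
$$\mathbb P(O\ge x)\le2\exp(\vartheta^2-\vartheta x/\sigma),\qquad0<\vartheta\le\sigma .\tag{6}$$

Since $f(x_i)\le12+|\xi_{i-1}|$, the guard exceeds $\varepsilon/2$ in a given step with probability at most $2e^{-\kappa\varepsilon^2nd}$. The bridge is a martingale with weights at most $1/(nd)$ and predictable variation $O(1/(nd))$, so it obeys the same bound. There are at most $n$ steps, and $nd\ge(\log n)^{3/2}$. The abort probability is therefore smaller than every power of $1/n$. All fixed moments of the errors are polynomially bounded in $n$. By the Cauchy–Schwarz inequality, aborts contribute $O(n^{-10})$ to each moment below.

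*Errors and lost sales.* Suppose there is no abort, and ignore rounding. If all steps are guarded, the error at the start of step $i$ is $\sigma(x_i-x_0)$. If there is a bridge, the block is a single cycle and its final error is $\sigma(x_N-x_0)$. Lemma 4, the Cauchy–Schwarz inequality and Doob's inequality give
$$\mathbb E(\eta_k^*)^2\lesssim\sigma^2N .$$
By (5), Lemma 3 applies with $\omega\lesssim\sigma\sqrt N$.

Since $x_i\ge\xi_{i-1}$ and $f\ge0$, the error at the end of a cycle is at least $-\sigma x_0-O-O'$. Here $O$ and $O'$ belong to the step containing that time and to its predecessor. At most $2W/(d\vee\tau)$ steps occur in this way. Taking $\vartheta=\Gamma/(2\sigma)\in[1,\sigma]$ in (6) gives $\mathbb E(O-\Gamma)^+\le2\sigma(d\vee\tau)$. Hence $\mathbb E(\eta_k^\downarrow-S/3)^+\lesssim\sigma W$.

By (5), sales are lost at rate $O(\sigma)$. Lemma 3 then bounds the holding and lost-sales terms of (2), per unit time, by
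$$C\big(z\sigma\sqrt N+\Gamma\big).\tag{7}$$

*Price corrections.* We bound each contribution to $n\mathbb E\int u_t^2dt$ per block. The guard contributes $O(e^{-z^2/8})$ by Lemma 4. The slow loop, if it acts by prices, contributes on average at most $\omega^2/(nW)\lesssim1$.

If there is a bridge, the guarded steps have total length $s_{\min}\ge1/(n\tau^2)$. The step lengths $l_j$ of the bridge satisfy $\sum_j\log(1+l_j/s_j)=\log(\tau/s_{\min})$ and $\sum_j(l_j/s_j)^2\lesssim1$. Therefore
$$\sum_jl_j/s_j\le\log(n\tau^3)+C.\tag{8}$$
By orthogonality of martingale increments, the bridge contributes at most $\lambda_2\sum_jl_j/s_j$.

*Comparison with $B+\Psi$.* If $d=m$, then $\Gamma\asymp B$. Otherwise $\Gamma=o(\Psi)$ by (3). Three cases remain.

1. Suppose $w<\theta$. Then $w=\ell$, $W\le2\ell$, the slow loop acts by orders, and there is no bridge. We have $z\sigma\sqrt N\lesssim\Psi$. Also $e^{-z^2/8}/W\le(\ell/\theta)^2/\ell\le\sqrt{n\ell}\le\Psi$.
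2. Suppose $W=\tau>\theta$. Then $z=4$ and $\sigma\sqrt N\lesssim\sigma+1/\tau\lesssim\Gamma+\Psi$. Price corrections cost $O(\tau^{-1}\log(en\tau^3))=O(\Psi)$ per unit time.
3. Otherwise $w\ge\theta$, $z=4$, and there is no bridge. Price corrections cost $O(1/w)=O(\Psi)$ per unit time. If $w=\theta$, then $W\le2(\theta\vee m)$ and $\sqrt{n\theta}=\Psi$. If $w>\theta$, then $W>\tau=w$, which forces $m>\tau$ and $W\le2m$. In both situations $\sigma\sqrt N\lesssim\sqrt{nW}\lesssim B+\Psi$.

Together with (7), this completes the proof. ∎

**Remark 1.** Formula (1) has the following consequences.

* If $\delta\ge w$, then $R\asymp\sqrt{nm\log(e/m)}$. Only the smaller of $\delta$ and $L+\tau$ matters, so faster repricing and faster supply are substitutes.
* Once $L+\tau\ge\delta\vee\theta$, a longer lead time does not change the order of $R$.
* With $\tau=1$ and $k$ price decisions per cycle, $R\asymp\sqrt{n/k}+\log n$ for every $L$.
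* If $\tau\le\theta\le L$, then $R\asymp n^{1/3}$ exactly when $\delta=O(n^{-1/3}/\log n)$.

**Remark 2.** For $\tau\ge\theta$, the term $\Psi$ grows as deliveries become more frequent. This does not mean that profit falls, because the benchmark $n\Phi$ also changes with $\tau$. Large deliveries provide a buffer whose holding cost is already counted in the benchmark.

## 4. Exact Asymptotics and Multiple Products

### 4.1 Exact Asymptotics under Continuous Repricing

Let $\lambda_*$ maximize $r(\lambda)-(c+h\tau)\lambda$, and put
$$\alpha=\lambda_*|r''(\lambda_*)|,\qquad\theta_*=\Big(\frac{\alpha^2}{h^2\lambda_*n}\Big)^{1/3}.$$
For $t>0$, let $T_t$ be the integral operator on $L^2(0,\infty)$ with kernel
$$(2\pi t)^{-1/2}\exp\Big(-\frac{(x-y)^2}{2t}-\frac{t(x+y)}2\Big).$$
Define $\mathcal E(t)=-t^{-1}\log\|T_t\|$. Set $\mathcal E(0)=2^{-1/3}|a_1|$, where $a_1\approx-2.338$ is the largest zero of the Airy function.

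**Theorem 2.** *Let $\delta=0$ and $n\to\infty$. The parameters $\tau$ and $L$ may depend on $n$. Suppose Assumptions 1 and 2 hold.*

*(i) If $\ell/\theta\to\infty$, then*
$$R\sim\frac{\alpha}{\theta_*}\,\mathcal E\Big(\frac{\tau}{\theta_*}\Big).$$
*In particular, in this case,*
$$R\sim|a_1|\Big(\frac{\alpha\lambda_*h^2n}{2}\Big)^{1/3}\ \text{ if }\tau/\theta\to0,\qquad R\sim\frac{\alpha}{2\tau}\log(n\tau^3)\ \text{ if }\tau/\theta\to\infty .$$

*(ii) If $\ell/\theta\to0$, then*
$$R\sim h\sqrt{\lambda_*n\ell\,\log\frac1{n\ell^3}} .$$

The lower bound in (i) must cover every delivery schedule. A delivery translates the inventory level, and translations preserve the $L^2$ norm. One operator norm therefore bounds all schedules at once.

### 4.2 Correlated Multi-Product Pricing and Replenishment

Consider finitely many products with a common repricing interval $\delta$. Product $i$ has its own costs, lead time $L_i$ and delivery interval $\tau_i$. The intervals $\tau_i$ have a common multiple, and each product satisfies Assumption 2.

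The seller chooses a vector $\lambda$ from a compact convex set whose coordinates lie in $[\lambda_1,\lambda_2]$. Each price $p_i(\lambda)$ may depend on the whole vector. Demands are generated by independent planar Poisson processes, and customers do not substitute after a stockout.

**Assumption 3.** The revenue $r(\lambda)=\sum_i\lambda_ip_i(\lambda)$ is twice continuously differentiable, with Hessian eigenvalues in $[-1/\kappa_0,-\kappa_0]$. For every $y\in\prod_i[c_i,c_i+h_i]$, the feasible set contains the cube of half-width $\kappa_0$ around the maximizer of $r(\lambda)-y\cdot\lambda$. The quantities $h_i$ and $p_i(\lambda)+b_i-c_i-h_i$ lie in $[\kappa_0,1/\kappa_0]$.

**Corollary 1.** *For large $n$, the cost of uncertainty is $\asymp\sum_i(B_i+\Psi_i)$, where $B_i$ and $\Psi_i$ are given by (1) for product $i$. The constants depend only on $\kappa_0,\lambda_1,\lambda_2$, and not on the number of products.*

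*Proof.* Identity (2) holds with sums over products and with $\Delta_t\asymp\sum_iu_{i,t}^2$. The proof of Proposition 2 applies to each product in the joint filtration. It bounds the lower long-run average of that product's terms, so the bounds can be added.

For the upper bound, run the policy of Theorem 1 on each coordinate. The cube condition makes the joint rate feasible. When $m_i<1$, the analysis only requires $\lambda_i^\circ$ to be deterministic, interior and constant on price intervals. When $m_i=1$, we have $\delta\ge1$, so the vector $\lambda^\circ$ is constant. ∎

## 5. Conclusion

For large Poisson markets satisfying Assumptions 1 and 2, we have determined how the cost of uncertainty depends on the two decision frequencies and the lead time. An explicit fast-slow policy attains the optimal order throughout this range. The formula identifies which decision is the bottleneck and when further acceleration stops improving the order. It also gives a benchmark against which learned policies can be judged.

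We have not determined the exact constant for $\delta>0$, or in the critical range $L+\tau\asymp n^{-1/3}$. Unknown demand, competitor responses and reference prices lie outside our model.

## Appendix A. Proofs of Theoretical Results

### Proof of Lemma 1

For integers $k\ge\mu$, Stirling's inequality gives
$$\mathbb P(\Pi=k)\ge\frac{\exp(-(k-\mu)^2/\mu)}{e\sqrt k}.$$
For $y\ge0$, the interval $[\mu+y\sqrt\mu,\ \mu+(y+1)\sqrt\mu]$ contains at least $\sqrt\mu/2$ integers. Summing over them yields $\mathbb P(\Pi\ge\mu+y\sqrt\mu)\gtrsim e^{-3y^2}$.

If $A\ge\mu+z\sqrt\mu$, the first alternative follows from $\mathbb P(\Pi\le\mu)\gtrsim1$. Otherwise take $y=z+1$. This gives $\mathbb P(\Pi-A\ge\sqrt\mu)\gtrsim e^{-6z^2}\gtrsim\sqrt x\gtrsim xz$. ∎

### Proof of Lemma 2

Let
$$\Lambda=\exp\Big(\int_s^t\log(\lambda^\circ/\lambda)\,dD-n\int_s^t(\lambda^\circ-\lambda)\Big).$$
The rates are bounded above and away from zero. By the change-of-intensity theorem (Brémaud 1981), $\Lambda$ is a probability density. Under it, demand in the window is a Poisson process of rate $n\lambda^\circ$, independent of $\mathcal F_s$. Also $\mathbb E\log\Lambda=-\mathcal K$. Jensen's inequality gives
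$$\sup_A\mathbb E^\circ e^{-F/\alpha}\ge\mathbb E\,e^{-F/\alpha+\log\Lambda}\ge e^{-\mathbb EF/\alpha-\mathcal K}.\qquad∎$$

### Proof of Lemma 3

The inventory recursion gives
$$Z^{(k)}=\max_j\big(I_k+j\tau g_k/W+\eta_{k,j}\big)^-.\tag{A.1}$$
Put $\zeta_k=\eta_k+Z^{(k)}$ and $H_k=(y_k-G)^+$. Then
$$I_{k+1}=S+y_k+\zeta_k,\qquad y_{k+1}=H_k+\zeta_k .$$
The quantity $I_k+j\tau g_k/W$ lies between $I_k$ and $S+y_k$. For $k\ge2$, these satisfy $I_k\ge S+\eta_{k-2}+\eta_{k-1}$ and $S+y_k\ge S+\eta_{k-1}$. Thus (A.1) implies (5).

On $\{H_k>0\}$, both $I_k$ and $S+y_k$ are nonnegative. On that event, $Z^{(k)}\le\eta_k^*$ and $\mathbb E[\zeta_k\mid\mathcal F_{kW}]\le G/2$. Using $y_k^2=H_k^2+2GH_k+g_{k+1}^2$, we obtain
$$\mathbb Ey_{k+1}^2\le\mathbb Ey_k^2-\mathbb Eg_{k+1}^2-G\,\mathbb EH_k+\omega^2 .$$
Summation gives $\mathbb Ey_k^2=O(k)$, $\operatorname{avg}\mathbb Eg_k^2\le\omega^2$ and $\operatorname{avg}\mathbb EH_k\le\omega^2/G\le\omega$. Since $|y_k|=H_k+|g_{k+1}|$, we have $\operatorname{avg}\mathbb E|y_k|\le2\omega$.

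Finally, the closing inventory of cycle $j$ in block $k$ is at most
$$S+|y_{k-1}|+|\zeta_{k-1}|+|y_k|+\eta_{k,j}+Z^{(k)}.$$
The remaining claims follow. ∎

### Proof of Lemma 4

Given the past, $\xi_i$ is a scaled centered Poisson variable. It satisfies $\mathbb E\xi_i^2\le1$, $\mathbb E\xi_i^4\le4$ and $\mathbb E\xi_i^8\lesssim1$. Define
$$U(x)=\int_x^{\sqrt N}\frac{s-x}{(s\vee1)^2}\,ds\quad\text{for }x\le\sqrt N,\qquad U(x)=0\quad\text{for }x>\sqrt N .$$
This function is convex, nonincreasing and continuously differentiable. It satisfies $U''\le(x\vee1)^{-2}$, and $-U'(x)\ge1/x-1/\sqrt N$ for $x\ge1$.

Let $y\ge1$. If $|\xi|\le y/2$, then $U''\le4/y^2$ between $y$ and $y+\xi$. Otherwise $U''\le1\le4\xi^2/y^2$. Thus
$$U(y+\xi)-U(y)-U'(y)\xi\le2(\xi^2+\xi^4)/y^2,\tag{A.2}$$
and $\mathbb EU(y+\xi)-U(y)\le10/y^2$.

We claim that, for every $x$,
$$\mathbb EU(x+f(x)+\xi)-U(x)\le-\kappa f(x)^2+C/N.\tag{A.3}$$

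* For $x>\sqrt N$, the left side is at most $10/N$.
* For $1\le x\le\sqrt N$, it is at most
$$-\log\Big(1+\frac{11}{x^2}\Big)+\frac{f(x)}{\sqrt N}+\frac{10}{x^2+11}\le-\frac1{x^2+11}+\frac{f(x)}{\sqrt N}.$$
Since $1/(x^2+11)\ge f(x)^2/1452$, Young's inequality gives (A.3).
* For $x<1$, we have $x+f(x)=1+f(1)$ and $U(x)-U(1)\ge(1-x)^2/2$. The case $x=1$ then implies (A.3), after decreasing $\kappa$.

Let $i_0$ be the first index with $x_i\le\sqrt N$. Before $i_0$ the guard is inactive. Summing (A.3) from $i_0$ gives
$$\mathbb E\sum_{i<N}f(x_i)^2\lesssim\mathbb E\big[1+U(x_{i_0});\ i_0<N\big].$$
On $\{i_0<N\}$, inequality (A.2) at $y=x_{i_0-1}>\sqrt N$ gives
$$U(x_{i_0})^2\le4N^{-2}\sum_{i<N}(\xi_i^2+\xi_i^4)^2,$$
which has bounded expectation. The event $\{i_0<N\}$ also requires a partial sum of the $\xi_i$ to reach $-z\sqrt N$. The supermartingale behind (6), with parameter $z/(2\sqrt N)\le\sigma$, bounds its probability by $e^{-z^2/4}$. The Cauchy–Schwarz inequality completes the proof. ∎

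### Proof of Theorem 2

We call a functional of the demand path *$\beta$-Lipschitz* if adding or removing one customer changes it by at most $\beta$. The notation $o_\varepsilon(1)$ denotes a quantity that vanishes as $\varepsilon\to0$, uniformly in large $n$. Let
$$\chi=\sqrt{n\lambda_*\theta_*}=\frac{\alpha}{h\theta_*},$$
and let $X$ be standard Brownian motion.

**Step 1: two entropy estimates.** Fix $\varepsilon\in(0,1)$ and let $\alpha'=(1-\varepsilon)\alpha$. There are $\varepsilon'>0$ and $0<\beta\le h\wedge\gamma$ with the following property. If $|\lambda^\circ-\lambda_*|\le\varepsilon'$ in a window and $F\ge0$ is $\beta$-Lipschitz, then
$$\mathbb EF+n\,\mathbb E\int\Delta\ \ge\ -\alpha'\log\sup_A\mathbb E^\circ e^{-F/\alpha'}.\tag{A.4}$$

To prove this, put $\tilde\lambda=\lambda$ when $|u|\le\varepsilon'$, and $\tilde\lambda=\lambda^\circ$ otherwise. For small $\varepsilon'$ and $\beta$,
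$$\Delta\ge\alpha'\,\mathrm{kl}(\tilde\lambda,\lambda^\circ)+\beta|\lambda-\tilde\lambda| .$$
This follows from Taylor's theorem when $|u|\le\varepsilon'$, and from $\Delta\gtrsim\varepsilon'|u|$ otherwise. Generate demand of rate $n\tilde\lambda$ from the same planar process. The two paths differ in $n\mathbb E\int|\lambda-\tilde\lambda|$ customers on average. Applying Lemma 2 to the modified path proves (A.4).

Conversely, let $F\ge0$ be $\beta$-Lipschitz on a finite interval. Let $\bar{\mathbb E}$ refer to Poisson demand with a deterministic rate $n\bar\lambda$. The law with density $e^{-F/\alpha}/\bar{\mathbb E}e^{-F/\alpha}$ is generated by a predictable rate $\lambda$, its Doob transform. The ratio $\lambda_s/\bar\lambda_s$ is the ratio of the conditional expectations of $e^{-F/\alpha}$ with and without an arrival at time $s$. It therefore lies in $[e^{-\beta/\alpha},e^{\beta/\alpha}]$. Taking the expected logarithm of the density gives
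$$\mathbb EF+\alpha n\,\mathbb E\int\mathrm{kl}(\lambda,\bar\lambda)=-\alpha\log\bar{\mathbb E}e^{-F/\alpha}.\tag{A.5}$$
We call this control the *tilt* by $F$. It is feasible if $\bar\lambda$ stays in a compact subset of $(\lambda_1,\lambda_2)$ and $\beta$ is small.

**Step 2: the function $\mathcal E$.** Write $T_t=\varphi P_t\varphi$, where $P_t$ is the heat semigroup and $\varphi(x)=e^{-tx/2}1_{x>0}$. This operator is Hilbert–Schmidt, depends continuously on $t$, and has norm less than one. Hence $\mathcal E$ is positive and continuous on $(0,\infty)$. Its kernel is strictly positive, so its top eigenvalue is simple and has a positive eigenfunction.

As $t\to\infty$, we have $\|T_t\|\asymp t^{-3/2}$. The upper bound follows by bounding the Gaussian factor by one, and the lower bound by testing on $\varphi$. Thus $\mathcal E(t)\sim\frac{3}{2t}\log t$.

Next we show that $\liminf_{t\to0}\mathcal E(t)\ge\mathcal E(0)$. Let $\psi$ be $\varphi$ times the top eigenfunction, normalized in $L^2$. Then
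$$e^{-t\mathcal E(t)}=\frac{\langle\psi,P_t\psi\rangle}{\int e^{tx}\psi^2}.$$
Jensen's inequality and $-\log y\ge1-y$ give, with the unitary Fourier transform,
$$\mathcal E(t)\ge\int x\psi^2\,dx+\int\frac{1-e^{-tk^2/2}}{t}\,|\hat\psi(k)|^2\,dk .$$
Along any sequence $t\to0$ on which $\mathcal E$ is bounded, both $\psi^2$ and $|\hat\psi|^2$ have uniformly small tails. Such a sequence is precompact in $L^2$ (Pego 1985). By Fatou's lemma, any limit belongs to $H^1(\mathbb R)$, vanishes for $x\le0$, and has $\int(x\psi^2+\frac12\psi'^2)$ at most the lower limit of $\mathcal E$ along the sequence. This integral is at least the lowest Dirichlet eigenvalue of $-\frac12\partial_x^2+x$ on the half-line, which is $\mathcal E(0)$.

To prove (i), we may pass to subsequences and assume that $\tau/\theta_*\to t\in[0,\infty]$.

**Step 3: the case $t=\infty$.** For the lower bound, use as a window a sufficiently small fixed fraction at the end of each cycle. Apply (A.4) with $F=\beta\tau|A-D|\le h\tau Y+\gamma Z$. As in Proposition 2, $\mathbb E^\circ e^{-F/\alpha'}\le C_\varepsilon(n\tau^3)^{-1/2}$. Hence
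$$\tau R\ge\alpha'\big(\tfrac12\log(n\tau^3)-C_\varepsilon\big).$$

For the upper bound, use the policy of Section 3.4 with a small $\varepsilon$. Here $W=\tau$. By (3) and the proof of Theorem 1, every cost except that of the bridge is $o(\Psi)$. Cross terms in $u^2$ are absorbed using $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$.

Bridge steps with $s_j>\varepsilon\tau$ cost $O_\varepsilon(1)$ per block in total. During and after any other bridge step, the rate is $\lambda_*+O(\varepsilon)$. Such a step costs at most $(\alpha/2+o_\varepsilon(1))\,l_j/s_j$. By (8),
$$\tau R\le(\alpha/2+o_\varepsilon(1))\log(n\tau^3).$$
Letting $\varepsilon\to0$ and using Step 2 proves (i) for $t=\infty$.

**Step 4: the lower bound for $t<\infty$.** Here $\lambda^\circ-\lambda_*\to0$ uniformly. Choose integers $j_n$ with $j_n\tau/\theta_*\to t'$. If $t>0$, take $j_n=1$ and $t'=t$. If $t=0$, take any $t'>0$.

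Fix an integer $K$. A window of length $Kj_n\tau$ starting at a delivery time $s$ is shorter than $\ell$ for large $n$. Let $A_i$ and $D_i$ be the cumulative supply and demand in it before time $s+ij_n\tau$. The vector $A$ is $\mathcal F_s$-measurable. Put
$$F=hj_n\tau\sum_{i=1}^K(A_i-D_i)^++\frac\beta2\max_{i\le K}(D_i-A_i)^+ .$$
This functional is $\beta$-Lipschitz for large $n$. Sum (A.4) over all starting times $s$. Each cost in (2) is counted at most $Kj_n$ times, so
$$R\ge-\frac{\alpha'}{Kj_n\tau}\log\sup_A\mathbb E^\circ e^{-F/\alpha}.\tag{A.6}$$

With $\varphi$ defined using $t'$, we claim that
$$\limsup_n\sup_A\mathbb E^\circ e^{-F/\alpha}\le\sup_{a\in\mathbb R^K}\mathbb E\prod_{i=1}^K\varphi^2(a_i-X_{it'}).\tag{A.7}$$
By the central limit theorem, we can couple $(D_i-\mathbb E^\circ D_i)/\chi$ with $X_{it'}$ so that all $K$ differences are at most $\varepsilon''$ with probability tending to one. Put $a_i=(A_i-\mathbb E^\circ D_i)/\chi+2\varepsilon''$ and work on this event.

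If some $a_i\le X_{it'}$, then $F\ge\beta\varepsilon''\chi/2\to\infty$. Otherwise, since $hj_n\tau\chi/\alpha\to t'$,
$$e^{-F/\alpha}\le e^{3Kt'\varepsilon''}\prod_i\varphi^2(a_i-X_{it'})+o(1)$$
uniformly in $A$. Letting $\varepsilon''\to0$ proves (A.7).

The expectation on the right of (A.7) is an inner product involving $K-1$ operators $\varphi P_{t'/2}\Theta_iP_{t'/2}\varphi$, where each $\Theta_i$ is a translation. The two outer functions are $\varphi$ and $\varphi$ times a translated heat kernel. Each operator has norm at most $\|P_{t'/2}\varphi\|^2=\|T_{t'}\|$. The expectation is therefore at most $C_{t'}\|T_{t'}\|^{K-1}$.

In (A.6), let $n\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. This gives
$$\liminf\theta_*R/\alpha\ge\mathcal E(t').\tag{A.8}$$
If $t=0$, Step 2 allows us to replace $\mathcal E(t')$ by $\mathcal E(0)$.

**Step 5: the upper bound for $t<\infty$.** Fix a small $\varepsilon$ and a number $K\ge1$, a multiple of $t$ if $t>0$. Choose a multiple $W$ of $\tau$ with $W/\theta_*\to K$. Use the slow loop by prices, with $G=\sqrt n$ and $S=(1+3\varepsilon)\chi$. In each block, the reference rate $\bar\lambda=\lambda^\circ-g_k/(nW)$ differs from $\lambda_*$ by $o(1)$, uniformly in $g_k$.

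Let $\eta_j$ be $n\int\bar\lambda$ minus demand over the first $j$ cycles. This is the error without rounding. As the fast loop, use the tilt by
$$F=h\tau\sum_j(\chi+\eta_j)^++\varepsilon V,\qquad V=\max\Big\{\max_j(-\chi-\eta_j)^+,\ (|\eta_{W/\tau}|-\varepsilon\chi)^+\Big\}.$$
This functional is $2\varepsilon$-Lipschitz for large $n$.

Donsker's theorem gives $\bar{\mathbb E}e^{-F/\alpha}\ge\mathcal Z_K-o(1)$, uniformly in $g_k$, where
$$\mathcal Z_K=\begin{cases}\mathbb E\big[\prod_{i\le K/t}\varphi^2(1+X_{it});\ |X_K|<\varepsilon\big],&t>0,\\[2pt] \mathbb E\big[e^{-\int_0^K(1+X_s)ds};\ \min_{s\le K}X_s>-1,\ |X_K|<\varepsilon\big],&t=0.\end{cases}$$
The spectral theorem and positivity of the top eigenfunction give $K^{-1}\log\mathcal Z_K\to-\mathcal E(t)$. For $t=0$, this uses the Feynman–Kac formula.

The density of the tilt is at most $(2/\mathcal Z_K)e^{-\varepsilon V/\alpha}$. For fixed $K$ and $\varepsilon$, it follows that
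$$\mathbb E(\eta_k^*)^2=O(\chi^2)=o(G^2),\qquad\mathbb EV^2=O(1),\qquad\mathbb E\big[((V-\varepsilon\chi/3)^+)^2\big]\to0 .$$
By (5), $Z^{(k)}\le(V_k+V_{k-1}+V_{k-2}-\varepsilon\chi)^+$. Hence the expected lost sales per block tend to zero, and Lemma 3 applies with $\omega=2\varepsilon\chi$.

Since $hW\chi/\alpha\to K$, the average holding term per block is at most $\mathbb EF+O(\varepsilon K)$. By Taylor's theorem, the average price term is at most
$$(\alpha+o_\varepsilon(1))\,n\mathbb E\int\mathrm{kl}(\lambda,\bar\lambda)+\frac{C\omega^2}{\varepsilon nW},$$
and the last summand is $O(\varepsilon)$. Thus (A.5) gives
$$\limsup\theta_*R/\alpha\le-(1+o_\varepsilon(1))K^{-1}\log\mathcal Z_K+O(\varepsilon).$$
Letting $K\to\infty$ and then $\varepsilon\to0$ gives the upper bound $\mathcal E(t)$.

For $t=0$, comparison with (A.8) shows that $\mathcal E(t')\le\mathcal E(0)$ for every $t'>0$. With Step 2, $\mathcal E$ is continuous at zero. This completes (i).

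**Step 6: the lower bound in (ii).** Put $\rho=\sqrt{n\ell^3}\to0$ and $z=\sqrt{2\log(1/\rho)}$. Let $\mu\sim n\lambda_*\ell$ be the mean of demand under $\lambda^\circ$ in a window of length $\ell$. We must prove that $R\sim hz\sqrt\mu$.

Assumption 2 gives $z=o(\sqrt\mu)$. By Stirling's formula and Chernoff's bound, a Poisson variable $\Pi$ with mean $\mu$ satisfies
$$\mathbb P(\Pi>\mu+yz\sqrt\mu)=\rho^{\,y^2+o(1)}\qquad\text{for fixed }y>0.\tag{A.9}$$
Apply (4) and Lemma 2 with $F=(h\ell/\kappa)(A-D)^++(D-A)^+$. This gives
$$R\ge(\kappa/\ell)\big(1-\sup_A\mathbb E^\circ e^{-F}\big).$$

If $A\le\mu+(1-\varepsilon)z\sqrt\mu$, then $1-\mathbb E^\circ e^{-F}\gtrsim\rho^{1-\varepsilon}$. This is much larger than $\ell z\sqrt\mu\asymp\rho z$.

Otherwise, with probability tending to one, $F\ge(h\ell/\kappa)(1-2\varepsilon)z\sqrt\mu$, and this threshold tends to zero. In both cases, $R\ge(1-3\varepsilon)hz\sqrt\mu$ for large $n$.

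**Step 7: the upper bound in (ii).** Use the base-stock level $S=\lceil\mu+(1+\varepsilon)z\sqrt\mu\rceil$. Thus deliveries through time $k\tau$ total $S$ plus the sales through time $(k\tau-L)^+$. The closing inventory at a delivery time $s$ equals $S$ minus the sales in $(s-\ell,s]$.

Form blocks of $\lfloor\ell/\tau\rfloor$ cycles. Let $V_i$ be the maximum of $(D(s-\ell,s]-S)^+$ over the cycle ends $s$ in block $i$. The last cycle of the block that has lost sales closes with zero inventory. It follows that the block's lost sales are at most $V_i$.

Under the rate $\lambda^\circ$, we have $\mathbb P(V_i>0)\le\rho^{1+\varepsilon}$ for large $n$. To see this, approximate $s$ on a grid of mesh $\varepsilon'\ell$. By Chernoff's bound, as in (A.9), a centered window count on the grid exceeds $(1+\frac34\varepsilon)z\sqrt\mu$ with probability at most $\rho^{1+1.4\varepsilon}$. For sufficiently small fixed $\varepsilon'$, the exponential maximal inequality bounds by $\rho^3$ the probability that centered demand oscillates by more than $\frac18\varepsilon z\sqrt\mu$ in one grid cell. A union bound over $O(1/\varepsilon')$ cells proves the claim.

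Group the blocks into segments of duration about $n$. In each segment, use the tilt of $\lambda^\circ$ by $F=\varepsilon\sum_iV_i$, omitting the first three blocks from the sum. This functional depends only on demand in the segment and is $3\varepsilon$-Lipschitz. The omitted blocks lose $O(n\ell)$ sales per segment, which is negligible.

The events $\{V_i=0\}$ are decreasing in the demand configuration. By the Harris inequality, decreasing events of a Poisson process are positively correlated (Last and Penrose 2017). Hence
$$\mathbb E^\circ e^{-F/\alpha}\ge\prod_i\mathbb P^\circ(V_i=0).$$
By (A.5), the lost-sales rate and the time average of $n\mathbb Eu^2$ are both $O_\varepsilon(\rho^{1+\varepsilon}/\ell)+O(\ell)=o(\sqrt{n\ell})$.

Finally, the formula for closing inventory gives
$$\operatorname{avg}\mathbb EY\le S-\mu+2\ell\big(n\operatorname{avg}\mathbb E|u|+\text{lost-sales rate}\big)=S-\mu+o(\sqrt{n\ell}).$$
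The last equality uses the Cauchy–Schwarz inequality and $n\ell^3\to0$. By (2), $R\le(1+\varepsilon+o(1))hz\sqrt\mu$. Letting $\varepsilon\to0$ proves (ii). ∎
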